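\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Lobs}{\hat L^{obs}}

\title{A Short Proof of the Optimal Regret Bounds\\ for Adversarial Bandits with Arbitrary Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary analysis of the algorithm of \citet{ZS20} for adversarial bandits with delayed feedback. With $k$ arms, $n$ rounds and total delay $D$, it recovers their regret bound $4\sqrt{kn}+\sqrt{8D\log k}$, constants included. For their refined tuning it gives $4\sqrt{kn}+3B$, where $B=\min_S(|S|+\sqrt{D_{\bar S}\log k})$ and $D_{\bar S}$ is the total delay of the rounds outside $S$. The original guarantee is $4\sqrt{kn}+10\max\{B,2\log k\}$. The algorithm and both tunings are unchanged. One telescoping sum controls bandit feedback and delay together, and a rent-or-buy argument pays for the skipped rounds without counting them. The proof uses no convex conjugates, no Bregman divergences and no external regret bound.
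\end{abstract}

\section{Introduction}

In a multi-armed bandit problem with delays, the learner must keep acting while the losses of some earlier actions are still unknown. \citet{CGMM16} showed that for uniform delays (up to $n/\log k$) the regret against an oblivious adversary is at least of order $\sqrt{kn}+\sqrt{D\log k}$. \citet{TCS19} studied non-uniform delays and noticed that it can pay to give up on a few very late observations. \citet{ZS20} then matched the lower bound with a Follow the Regularized Leader (FTRL) algorithm that knows neither the horizon nor the delays. They also gave a ``skipping'' rule for its learning rate, which replaces $\sqrt{D\log k}$ by
\[
B=\min_{S\subseteq[n]}\Big(|S|+\sqrt{D_{\bar S}\log k}\Big).
\]

Their proof rests on five lemmas and seven auxiliary facts, and has two parts. The first splits the regret into three terms and bounds each separately, moving between constrained and unconstrained convex conjugates. The second counts the skipped rounds. It shows that at most one round is skipped at a time, and bounds the successive waiting times by an induction on quadratic inequalities. A concave minimization then relates the outcome to $B$.

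Simpler arguments are known for weaker statements (Table~\ref{tbl}). \citet{GJ21} compare the learner with a leader that already knows the current loss estimate. Their proof is for Exp3 and loses a factor $\sqrt{\log k}$ in the leading term. For skipping, they follow the analysis of Zimmert and Seldin. The closest work to ours is that of \citet{HC22}, whose drift lemma extends this comparison to a class of regularizers that includes the one used here. Theirs is the simplest route we know to the order $\sqrt{kn}+\sqrt{D\log k}$. However, it doubles the cost of bandit feedback, and it does not give the bound in terms of $B$.

\begin{table}[t]
\caption{What the available proofs give. (*) is the result of applying the drift and be-the-leader lemmas of that paper to the algorithm of Section~\ref{sec:algorithm}; see Remark~\ref{rem:six}.}
\label{tbl}
\centering\small\smallskip
\begin{tabular}{lll}
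\hline
Total delay & Unbalanced delays & Reference\\
\hline
$4\sqrt{kn}+\sqrt{8D\log k}$ & $4\sqrt{kn}+10\max\{B,2\log k\}$ & \citet{ZS20}\\
$3\sqrt{(kn+D)\log k}$ & $\mathcal O(\sqrt{kn\log k}+B)$ & \citet{GJ21}\\
$6\sqrt{kn}+\sqrt{8D\log k}$ \ (*) & --- & \citet{HC22}\\
$4\sqrt{kn}+\sqrt{8D\log k}$ & $4\sqrt{kn}+3B$ & This paper\\
\hline
\end{tabular}
\end{table}

We prove all three theorems of \citet{ZS20} from first principles, with two simplifications.
\begin{enumerate}
\item \emph{The regret is not split.} We add each loss estimate to a single potential in small slices. One inequality then gives both the cost of bandit feedback and the cost of delay, with the original constants and for any set of skipped rounds. It needs one lemma, which follows in a few lines from the optimality conditions.
\item \emph{The skipped rounds are not counted.} By the time a round is skipped, the learning rates of the rounds spent waiting for it sum to more than $1$, which covers its regret. This observation removes both counting lemmas. The comparison with $B$ becomes a single display, the factor $10$ drops to $3$, and the floor $2\log k$ disappears.
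\end{enumerate}

Several ingredients are borrowed. Lemma~\ref{lem} is the coordinate form of the drift lemma of \citet[Lemma~1]{HC22}, and the sign argument in its proof corresponds to Fact~5 of \citet{ZS20}. The sum $H_t$ in Section~\ref{sec:analysis} is also due to Zimmert and Seldin, and our slicing is a discrete form of an integral that they use for their delay term. Telescoping a potential is the standard argument behind be-the-leader and FTRL bounds \citep{KV05,ALST14}. Paying for a purchase out of past rent is the classical ski-rental argument \citep{KMRS88}; we are not aware of an earlier use of it for this skipping rule.

In other related work, \citet{HZLRC23} give an analysis that reaches linear bandits and MDPs, with extra terms that depend on the largest delay. \citet{RAR25} extend the proof of Zimmert and Seldin to varying loss ranges, and \citet{RAR26} carry the skipping rule over to online convex optimization.

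Sections~\ref{sec:setting} and~\ref{sec:algorithm} recall the problem and the algorithm. Section~\ref{sec:results} states the bounds, Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:discussion} concludes.

\section{Problem setting}
\label{sec:setting}

There are $k\ge2$ arms. Before play begins, an adversary fixes losses $\ell_t\in[0,1]^k$ and integer delays $d_t\ge0$ for $t\in[n]=\{1,\dots,n\}$. In round $t$ the learner plays an arm $A_t$, and the pair $(t,\ell_{t,A_t})$ is revealed at the end of round $t+d_t$. Neither $n$ nor the delays are announced. Feedback arriving after round $n$ affects no action, so we may assume $t+d_t\le n$. The regret is
\[
\Reg_n=\E\Big[\sum_{t=1}^n\ell_{t,A_t}\Big]-\min_{i\in[k]}\sum_{t=1}^n\ell_{t,i}.
\]

\paragraph{Notation.}
For $S\subseteq[n]$ let $\bar S=[n]\setminus S$ and $D_{\bar S}=\sum_{t\in\bar S}d_t$, and let $D=\sum_{t=1}^nd_t$. The rounds \emph{outstanding} at time $t$ form the set
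\[
O_t=\{s: s<t\le s+d_s\}.
\]
We write $\Delta$ for the probability simplex in $\R^k$ and $\e_i$ for its vertices. Vectors are compared coordinatewise, and $1/\infty=\infty\cdot0=0/0=0$. For $0=b_0\le b_1\le\dots\le b_n$ we have the usual estimate
\begin{equation}\label{eq:sum}
\sum_{t=1}^n\frac{b_t-b_{t-1}}{\sqrt{b_t}}\le\sum_{t=1}^n2\big(\sqrt{b_t}-\sqrt{b_{t-1}}\big)=2\sqrt{b_n}.
\end{equation}

\section{Algorithm}
\label{sec:algorithm}

The algorithm and its tunings are those of \citet{ZS20}. Let $\infty\ge\eta_1\ge\dots\ge\eta_n>0$ be non-random learning rates, which may depend on the delays. The regularizer and the regularized leader are
\[
F_t(x)=2\sqrt t\Big(\sqrt k-\sum_{i=1}^k\sqrt{x_i}\Big)+\eta_t^{-1}\Big(\log k+\sum_{i=1}^kx_i\log x_i\Big),
\qquad
p_t(L)=\argmin_{x\in\Delta}\ \ip{x,L}+F_t(x).
\]
In round $t$ the algorithm draws $A_t$ from
\[
x_t=p_t(\Lobs_t),\qquad\text{where}\quad
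\Lobs_t=\sum_{s:\,s+d_s<t}\hat\ell_s\quad\text{and}\quad
\hat\ell_s=\frac{\ell_{s,A_s}}{x_{s,A_s}}\,\e_{A_s}.
\]

\subsection{Properties of the regularizer}

We have added the constants $\sqrt k$ and $\log k$, which do not affect $p_t$. With them, both brackets are non-negative on $\Delta$ and vanish at the uniform distribution. Hence $F_t$ is non-decreasing in $t$ and has minimum $0$.

Up to a constant, $F_t(x)=\sum_if_t(x_i)$, where $f_t(z)=-2\sqrt{tz}+\eta_t^{-1}z\log z$. The second derivative
\begin{equation}\label{eq:curv}
f_t''(z)=\frac{\sqrt t}{2z^{3/2}}+\frac1{\eta_tz}
\end{equation}
is positive and decreasing, so $f_t'$ is increasing and concave, and $p_t(L)$ is unique. All coordinates of $p_t(L)$ are positive, because $f_t'(0^+)=-\infty$.

\subsection{Tuning of the learning rate}

\paragraph{Simple tuning.}
Set $\eta_t^{-1}=\sqrt{2\sum_{r\le t}|O_r|/\log k}$.

\paragraph{Advanced tuning.}
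At the start of round $t$, let $C_t$ consist of the rounds in $O_t$ that have not been skipped so far. Set
\[
\eta_t^{-1}=\sqrt{\textstyle\sum_{r\le t}|C_r|/\log k},
\]
and then \emph{skip} every $s\in C_t$ with $t-s>\eta_t^{-1}$. Skipping affects only later learning rates, and the observation is still used when it arrives.

Algorithm~2 of Zimmert and Seldin applies the test $\min\{d_s,t-s\}>\eta_t^{-1}$ to all $s<t$. This is the same rule: the minimum equals $t-s$ for $s\in C_t$, and the other rounds $s<t$ are never counted again.

\section{Main results}
\label{sec:results}

Theorems~\ref{thm:simple}, \ref{thm:adaptive} and~\ref{thm:general} imply the theorems with the same numbers in \citet{ZS20}.

\subsection{Adaptation to the total delay}

\begin{theorem}\label{thm:simple}
For all non-increasing positive learning rates,
\[
\Reg_n\le4\sqrt{kn}+\eta_n^{-1}\log k+\sum_{t=1}^n\eta_t|O_t|.
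\]
Under the simple tuning, $\Reg_n\le4\sqrt{kn}+\sqrt{8D\log k}$.
\end{theorem}

\begin{proof}
For the first bound, take $S=\varnothing$ in Theorem~\ref{thm:general} below. Round $s$ lies in exactly $d_s$ of the sets $O_t$, so $\sum_t|O_t|=D$. Under the simple tuning the second term therefore equals $\sqrt{2D\log k}$, and the third is at most $\sqrt{2D\log k}$ by \eqref{eq:sum}.
\end{proof}

\subsection{Refined bound for unbalanced delays}

\begin{theorem}\label{thm:adaptive}
Under the advanced tuning,
\[
\Reg_n\le4\sqrt{kn}+3\min_{R\subseteq[n]}\Big(|R|+\sqrt{D_{\bar R}\log k}\Big).
\]
\end{theorem}

We prove this in Section~\ref{sec:refined}.

\subsection{Intuition behind the proof}

Theorem~\ref{thm:general} offers two ways to pay for a late observation. We can \emph{rent}, paying $\eta_t$ in each round $t$ in which it is outstanding, or \emph{buy}, paying $1$ once. The choice is made in the analysis, so it can be made in hindsight. The skipping test reads $(t-s)\eta_t>1$, so it fires only after the accumulated rent has exceeded the purchase price. The rent of the counted rounds therefore covers all payments, and \eqref{eq:sum} bounds this rent just as it does under the simple tuning.

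\section{Analysis of FTRL for bandits with delays}
\label{sec:analysis}

\begin{theorem}\label{thm:general}
For all non-increasing positive learning rates and every fixed $S\subseteq[n]$,
\[
\Reg_n\le4\sqrt{kn}-2\sqrt n+\eta_n^{-1}\log k+|S|+\sum_{t\in\bar S}\eta_t|O_t\setminus S|.
\]
\end{theorem}

The only auxiliary result needed is Lemma~\ref{lem}, which we state and prove directly afterwards.

\begin{proof}
Define
\[
\Phi_t(L)=\min_{x\in\Delta}\ \ip{x,L}+F_t(x),\qquad
M_t=\sum_{s\in O_t\setminus S}\hat\ell_s,\qquad
H_t=\Lobs_t+M_t.
\]
We bound the gains $G_t=\Phi_t(H_t+\hat\ell_t)-\Phi_t(H_t)$ from both sides.

\emph{Upper bound.} The estimate $\hat\ell_t$ enters $H$ right after round $t$ if $t\in\bar S$, enters on arrival if $t\in S$, and never leaves. So $H_{t+1}\ge H_t$ for all $t$, and $H_{t+1}\ge H_t+\hat\ell_t$ for $t\in\bar S$. Also, $\Phi_t(L)$ is non-decreasing in $t$ and in $L$, and $\Phi_1(H_1)=\Phi_1(0)=0$. Setting $\Phi_{n+1}=\Phi_n$, we get for every arm $i$
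\begin{equation}\label{eq:upper}
\sum_{t\in\bar S}G_t\le\sum_{t=1}^n\big(\Phi_{t+1}(H_{t+1})-\Phi_t(H_t)\big)=\Phi_n(H_{n+1})\le\sum_{t=1}^n\hat\ell_{t,i}+F_n(\e_i).
\end{equation}

\emph{Lower bound.} Using $p_t(L+v)$ as a candidate in the minimum that defines $\Phi_t(L)$ shows that
\[
\Phi_t(L+v)-\Phi_t(L)\ge\ip{p_t(L+v),v}.
\]
Write $a=A_t$, $z=x_{t,a}$ and $h=\ell_{t,a}/z$, so that $\hat\ell_t=h\e_a$. Add $\hat\ell_t$ to $H_t$ in $N$ equal slices. Applying the last inequality to each slice, and then Lemma~\ref{lem}, gives
\[
G_t\ge\frac hN\sum_{j=1}^Np_t\Big(\Lobs_t+M_t+\frac jN\hat\ell_t\Big)_a
\ge\frac hN\sum_{j=1}^N\Big(z-\frac{M_{t,a}+jh/N}{f_t''(z)}\Big).
\]
Let $N\to\infty$. Since $h\le1/z$, the two terms of \eqref{eq:curv} bound the two resulting errors:
\begin{equation}\label{eq:lower}
G_t\ge hz-\frac{h^2}{2f_t''(z)}-\frac{hM_{t,a}}{f_t''(z)}
\ge\ell_{t,A_t}-\frac1{\sqrt{t\,x_{t,A_t}}}-\eta_tM_{t,A_t}.
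\end{equation}

\emph{Expectations.} The rounds in $S$ have total loss at most $|S|$, and $\E[\hat\ell_{t,i}]=\ell_{t,i}$. So \eqref{eq:upper} and \eqref{eq:lower}, with $i$ the best arm, give
\[
\Reg_n\le F_n(\e_i)+|S|+\sum_{t\in\bar S}\E\Big[\frac1{\sqrt{t\,x_{t,A_t}}}\Big]+\sum_{t\in\bar S}\eta_t\sum_{s\in O_t\setminus S}\E[\hat\ell_{s,A_t}].
\]
Here $F_n(\e_i)=2\sqrt{kn}-2\sqrt n+\eta_n^{-1}\log k$. The first sum is at most $2\sqrt{kn}$, because $\E[x_{t,A_t}^{-1/2}]=\E[\sum_j\sqrt{x_{t,j}}]\le\sqrt k$. For the last sum, draw the actions with independent random seeds, one per round. Fix $s\in O_t$ and condition on all seeds except that of round $s$. The algorithm does not use $A_s$ before the end of round $s+d_s\ge t$, so $x_s$ and $A_t$ are now fixed, while $A_s$ still has law $x_s$. Hence $\E[\hat\ell_{s,A_t}]=\E[\ell_{s,A_t}]\le1$, and the theorem follows.
\end{proof}

\paragraph{Support lemma.}
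The lemma limits how much probability an arm can lose when non-negative losses are added.

\begin{lemma}\label{lem}
Let $x=p_t(L)$ and $y=p_t(L+M)$ with $M\ge0$. Then $y_i\ge x_i-M_i/f_t''(x_i)$ for every arm $i$.
\end{lemma}

\begin{proof}
Both minimizers have positive coordinates, so by optimality neither $f_t'(x_i)+L_i$ nor $f_t'(y_i)+L_i+M_i$ depends on $i$. Their difference $c=f_t'(y_i)-f_t'(x_i)+M_i$ is thus the same for all arms. Some arm $j$ has $y_j\ge x_j$, and $f_t'$ is increasing, so $c\ge0$. Concavity of $f_t'$ now gives $0\le c\le f_t''(x_i)(y_i-x_i)+M_i$.
\end{proof}

\begin{remark}\label{rem:six}
With $S=\varnothing$ and a single slice, $N=1$, the proof becomes the be-the-leader argument of \citet{GJ21} and \citet{HC22}. The factor $\frac12$ in \eqref{eq:lower} is then lost, and $4\sqrt{kn}$ becomes $6\sqrt{kn}$.
\end{remark}

\subsection{Refined regret bound}
\label{sec:refined}

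\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Put $\lambda=\log k$ and $\beta=\eta_n^{-1}$. Round $s$ lies in $C_t$ exactly for $t=s+1,\dots,s+w_s$, for some waiting time $0\le w_s\le d_s$. In particular $\sum_sw_s=\sum_t|C_t|=\lambda\beta^2$. Let $S=\{s:w_s<d_s\}$. This set depends only on the delays.

\emph{The rent covers the skipped rounds.} A round $s\in S$ was skipped at time $s+w_s$, so $1<w_s\eta_{s+w_s}\le\sum_{t=s+1}^{s+w_s}\eta_t$. A round $s\notin S$ is outstanding exactly for $t=s+1,\dots,s+w_s$. Summing over $s$ and using \eqref{eq:sum},
\[
|S|+\sum_{t=1}^n\eta_t|O_t\setminus S|\le\sum_{s=1}^n\sum_{t=s+1}^{s+w_s}\eta_t=\sum_{t=1}^n\eta_t|C_t|\le2\lambda\beta.
\]
Theorem~\ref{thm:general} therefore gives $\Reg_n\le4\sqrt{kn}-2\sqrt n+3\lambda\beta$.

\emph{Comparison with any $R\subseteq[n]$.} A round with $w_s\ge2$ was not skipped at time $s+w_s-1$, so $w_s-1\le\eta_{s+w_s-1}^{-1}\le\beta$. Hence $w_s\le\beta+1$ for all $s$. The sum $\sum_{s\notin R}w_s$ is at most $D_{\bar R}$ and at most $\lambda\beta^2$, so it is at most their geometric mean. Thus
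\[
\lambda(\beta^2-1)\le\sum_{s=1}^nw_s\le(\beta+1)|R|+\beta\sqrt{\lambda D_{\bar R}}.
\]
Dividing by $\beta+1$ gives $\lambda\beta\le\lambda+|R|+\sqrt{\lambda D_{\bar R}}$, and so
\[
\Reg_n\le4\sqrt{kn}+3\Big(|R|+\sqrt{\lambda D_{\bar R}}\Big)+\big(3\lambda-2\sqrt n\big).
\]
If $n>16k$, the last bracket is negative, because $\lambda\le\sqrt k$. If $n\le16k$, the theorem holds because $\Reg_n\le n\le4\sqrt{kn}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have derived the guarantees of \citet{ZS20} from one lemma, one telescoping sum and one charging argument. The reason for the hybrid regularizer is visible in \eqref{eq:lower}. Both errors are divided by the same curvature $f_t''$. Its Tsallis part controls the current estimate, and its entropy part controls the outstanding ones.

The improvement in Theorem~\ref{thm:adaptive} does not change the order of the regret, and we do not claim that the constants $4$ and $3$ are optimal. The estimate $\E[\hat\ell_{s,A_t}]\le1$ relies on the adversary being oblivious, as in the original theorems. An adaptive adversary could signal $A_s$ through losses that arrive earlier, so that setting would need a different argument.

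\end{document}
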